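# Sharp sampling thresholds for the PhaseLift characterisation of linear-optical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer matrix of an $n$-mode linear-optical network can be reconstructed by PhaseLift from random inputs in which each mode is lit with probability $p$ and carries one of four phases. Existing guarantees require $C(p)\,n$ inputs, where $C(p)$ is a high power of $1/(p(1-p))$. We prove that order $n/(p(1-p))+p^{-2}\log n$ inputs suffice, with the best possible order of noise amplification. This number is also necessary whenever $p\le 1-n^{-1/5}$. For every $p$ below an absolute constant, with $p\gg(\log n)/n$, we find the exact threshold for recovering all transfer matrices: it is $(2+o(1))\,n/p$. In this range, with high probability, PhaseLift succeeds at the very input at which the data first determine every transfer matrix. As $p\to1$, the optimal constant $C(p)$ is asymptotic to $1/(1-p)$.

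## Introduction

### Motivation

A linear-optical network (LON) maps input amplitudes $\alpha\in\mathbb C^n$ to output amplitudes $M\alpha$. A power meter at one output records the squared overlap of $\alpha$ with one row of $M$. Suess et al. [1] used this to reduce the characterisation of $M$ to $n$ phase retrieval problems. They proposed inputs from the *randomly erased complex Rademacher* (RECR) ensemble, which needs only on/off switches and four phase settings.

Their main theorem states that $Cn$ such inputs allow stable recovery of every transfer matrix. It does not determine $C$, for which they conjecture a practical value of $4$. We determine how $C$ depends on the fraction of lit modes. We also show that, for sparse inputs, the convex relaxation needs no more data than an exhaustive search.

### Background: the PhaseLift algorithm

Phase retrieval asks for $x\in\mathbb C^n$, up to a global phase, given

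$$y^{(l)}=|\langle\alpha^{(l)},x\rangle|^2+\epsilon^{(l)},\qquad l=1,\dots,m.$$

PhaseLift [2–4] estimates $|x\rangle\langle x|$ by

$$Z^\sharp\in\operatorname*{argmin}_{Z\ge0}\ \sum_{l=1}^m\big|\langle\alpha^{(l)}|Z|\alpha^{(l)}\rangle-y^{(l)}\big|.\tag{1}$$

A guarantee is *universal* if one draw of the $\alpha^{(l)}$ works for all $x$. Candès and Li [3] proved a universal guarantee for $O(n)$ Gaussian vectors. Krahmer and Liu [5] treated real signs erased with probability $2/3$. Complex sub-Gaussian vectors were treated by Krahmer and Stöger [6] and in [1], and heavy-tailed entries by Huang and Li [7]. Both [6, Remark 2] and [7, Remark 1] leave open whether their dependence on the distribution is optimal. Phase-transition analyses such as [8] concern a single fixed signal.

Universal success of (1) implies that the intensities distinguish all vectors up to phase. The converse can fail, because uniqueness among pure states is weaker than uniqueness among all states [9].

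## LON PhaseLift reconstruction

**Protocol 1** (from [1]). Inject $m$ random inputs and record all output powers. Solve (1) once for each output. The leading rank-one component of the solution gives the corresponding row of the estimate $M^\sharp$, up to a phase.

### Measurement ensemble

The RECR inputs have entries $\alpha^{(l)}_j=\delta_{lj}\omega_{lj}$. Here $\delta_{lj}$ is Bernoulli with mean $p\in(0,1)$, $\omega_{lj}$ is uniform on $\{\pm1,\pm\mathrm i\}$, and all these variables are independent. Mode $j$ is *lit* in input $l$ if $\delta_{lj}=1$, and *dark* otherwise.

Draw the inputs one after another, and define two times for noiseless data.

- $\tau_{\rm inj}$ is the first $m$ at which the intensities determine every $x$ up to phase. No algorithm is universal before this time.
- $\tau_{\rm PL}$ is the first $m$ at which $|x\rangle\langle x|$ is the unique solution of (1) for every $x$.

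Clearly $\tau_{\rm inj}\le\tau_{\rm PL}$.

### Performance guarantees

**Theorem 2** (informal version). *Protocol 1 stably reconstructs every transfer matrix from order $n/(p(1-p))+p^{-2}\log n$ RECR inputs. If $(\log n)/n\ll p\le p_0$, where $p_0$ is an absolute constant, then with high probability*

$$\tau_{\rm PL}=\tau_{\rm inj}=(2+o(1))\,n/p.$$

The table lists sufficient values of $m/n$ for fixed $p$ and large $n$. The earlier results are specialised to RECR inputs, with constant factors omitted.

| | small $p$ | $p$ close to $1$ |
|---|---|---|
| [1], tracing the proof | $p^{-10}$ | $(1-p)^{-5}$ |
| [6, Theorem 2] | $p^{-10}$, up to logarithms | $(1-p)^{-5/2}$ |
| [7, Theorem 2] | at best $p^{-6}$ | at best $(1-p)^{-3}$ |
| This work, with matching lower bounds | any value above $2/p$ | $(1+o(1))/(1-p)$ as $p\to1$ |

The value $2/p$ has a simple origin. Only inputs that light mode $1$ can distinguish $e_1+h$ from $e_1-h$, and $h\perp e_1$ has $2n-2$ real parameters. Our main task is to show that such single-mode ambiguities are the *only* ones left after $3n/(2p)$ inputs, even when competitors of arbitrary rank are allowed.

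## Conclusions

For sufficiently sparse RECR inputs in the range of Theorem 2, PhaseLift needs not a single input more than any other universal method. To our knowledge, an exact threshold for universal recovery by PhaseLift was not previously known for an ensemble with i.i.d. entries. The value $C=4$ is ruled out for every universal method when $p<1/2$, and for (1) when $p>3/4$ is fixed.

We have not optimised $p_0$, and the value given by the proof is very small. For intermediate $p$, including $p=1/2$, and for $p=O((\log n)/n)$, we determine the threshold only up to an absolute factor. We make no new claim about the uniform ensemble.

## Appendix A. Recovery guarantees for phase retrieval via PhaseLift

We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $\|\cdot\|_{\ell_s}$ for entrywise norms. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The parameter $p$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

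**Theorem 3** (all erasure probabilities). *Let $n\ge2$, $p\in(0,1)$ and*

$$m\ge C\left(\frac n{p(1-p)}+\frac{\log n}{p^2}\right).\tag{2}$$

*With probability at least $1-2e^{-cmp^2(1-p)}$, for all $x\in\mathbb C^n$ and all noise vectors $\epsilon$, every solution of (1) satisfies*

$$\big\|Z^\sharp-|x\rangle\langle x|\big\|_1\le\frac{C'\,\|\epsilon\|_{\ell_1}}{mp^2(1-p)},\tag{3}$$

*where $C'$ is an absolute constant.*

**Theorem 4** (exact threshold for sparse inputs). *There is an absolute constant $p_0>0$ such that the following hold whenever $p\le p_0$ and $np/\log n\to\infty$.*

*(a) W.h.p. $\tau_{\rm PL}=\tau_{\rm inj}$.*

*(b) Fix $\xi\in(0,1)$. If $m\ge(2+\xi)n/p$, then w.h.p. (3) holds for all $x$ and $\epsilon$, with $C'$ depending only on $\xi$.*

*(c) $p\,\tau_{\rm PL}/n\to2$ in probability.*

The constant $p_0$ does not depend on $\xi$. The threshold is therefore exactly $2/p$ inputs per mode for each fixed $p\le p_0$.

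**Theorem 5** (rare erasures). *For every $\xi\in(0,1)$ there is $q_\xi>0$ with the following property. If $1-p\le q_\xi$ and $m\ge(1+\xi)n/(1-p)$, then w.h.p. (3) holds for all $x$ and $\epsilon$, with $C'$ depending only on $\xi$.*

**Proposition 6** (lower bounds). *Fix $\xi\in(0,1)$.*

*(a) Suppose that $m\le(2-\xi)n/p$, or that $p\le1/2$ and $m\le(\log n)/(4p^2)$. Then w.h.p. two orthonormal vectors have identical intensities.*

*(b) Suppose that $1/2\le p\le1-n^{-1/5}$ and $m\le(1-\xi)n/(1-p)$. Then w.h.p. some $Z\ge0$ with $Ze_1=0$ reproduces the intensities of $e_1$.*

*(c) For every $m$ and $p$, with probability at least $1/2$, no estimator satisfies (3) for all $x$ and $\epsilon$ with $C'<1/4$.*

## Appendix B. Recovery guarantee for Protocol 1

Let $M_j$ be row $j$ of $M$, and let $\epsilon_j\in\mathbb R^m$ be the noise at output $j$.

**Corollary 7.** *On the event that (3) holds universally, every $M$ with nonzero rows satisfies*

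$$\min_D\|M^\sharp-DM\|_2\le\frac{2\sqrt2\,C'}{mp^2(1-p)}\cdot\frac{\big(\sum_j\|\epsilon_j\|_{\ell_1}^2\big)^{1/2}}{\min_j\|M_j\|_{\ell_2}},$$

*where $D$ ranges over diagonal unitaries. In the setting of Proposition 6(a), w.h.p. there are two unitaries that give identical data and do not agree up to row phases.*

*Proof.* Let $|v\rangle\langle v|$ be the best rank-one approximation of $Z^\sharp$, with $\langle v,x\rangle\ge0$. Then

$$\|v-x\|_{\ell_2}\|x\|_{\ell_2}\le\|v-x\|_{\ell_2}\|v+x\|_{\ell_2}\le\sqrt2\,\big\||v\rangle\langle v|-|x\rangle\langle x|\big\|_2\le2\sqrt2\,\big\|Z^\sharp-|x\rangle\langle x|\big\|_2.$$

Apply (3) to each row and sum the squares. For the last claim, use the adjoints of the two orthonormal vectors as rows of a unitary, and exchange these two rows. ∎

Rescaling inputs changes neither $\tau_{\rm PL}$ nor $\tau_{\rm inj}$. All our noiseless conclusions therefore hold for normalised RECR inputs too.

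## Appendix C. Proof of Theorems 3–5

### C.1 Mathematical preliminaries

Besides the scalar inequalities of Chernoff, Hoeffding, Bernstein, Khintchine and Berry–Esseen, we use the following results.

**(P1) Symmetrisation and contraction** [10, Lemma 6.3 and Theorem 4.12]. For i.i.d. samples $\alpha^{(l)}$, independent signs $\sigma_l$, a bounded class of real functions $f$, and $t\ge1$,

$$\Big\|\sup_f\Big|\sum_l\big(|f(\alpha^{(l)})|-\mathbb E|f(\alpha)|\big)\Big|\Big\|_{L^t}\le4\,\Big\|\sup_f\Big|\sum_l\sigma_lf(\alpha^{(l)})\Big|\Big\|_{L^t}.$$

**(P2) Talagrand's inequality** [11, Theorem 2.1.13]. A convex $1$-Lipschitz function $f$ of independent variables in the complex unit disc satisfies $\|f-\mathbb Ef\|_{L^t}\lesssim\sqrt t$.

**(P3) Seginer's theorem** [12]. For a matrix with i.i.d. centred entries, the expected operator norm is at most $C$ times the expected maximal Euclidean length of a row or column. The complex case follows by taking real and imaginary parts.

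**(P4) Tall matrices.** Consider an $r\times n$ matrix with i.i.d. symmetric entries $a$, where $|a|\le\sqrt2$, $\mathbb Ea^2=0$ and $\mathbb E|a|^2=1$. Its singular values lie within $C(\sqrt n+u)$ of $\sqrt r$ with probability at least $1-2e^{-u^2}$ [13, Theorem 4.6.1]. If $(1+\xi/2)n\le r\le4n$, the smallest is at least $c_\xi\sqrt n$ with probability at least $1-C_\xi e^{-c_\xi n}$ [14, Corollary V.2.1].

**(P5) Bonami's lemma** [15, Chapter 9]. A real polynomial $Q$ of degree two in independent signs satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By Hölder's inequality, $\mathbb E|Q|\ge(\mathbb EQ^2)^{1/2}/9$.

### C.2 Convex geometry

For Hermitian $H$, define

$$\mathcal A_l(H)=\langle\alpha^{(l)}|H|\alpha^{(l)}\rangle,\qquad N(H)=\mathbb E|\mathcal A_1(H)|,\qquad N_m(H)=\frac1m\sum_{l=1}^m|\mathcal A_l(H)|.$$

Let $\mathcal K$ be the set of Hermitian matrices with at most one negative eigenvalue. This property is preserved by $H\mapsto B^\dagger HB$, and

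$$\|H\|_1\le\operatorname{Tr}H+2\|H\|_\infty\qquad(H\in\mathcal K).\tag{4}$$

As in [6], the error $H=Z^\sharp-|x\rangle\langle x|$ lies in $\mathcal K$, and optimality in (1) gives $N_m(H)\le2\|\epsilon\|_{\ell_1}/m$. So (3) follows from

$$N_m(H)\ge\frac2{C'}\,p^2(1-p)\|H\|_1\qquad\text{for all }H\in\mathcal K.\tag{5}$$

For $S\subset[n]$, let $H^S$ be $H$ with the rows and columns in $S$ set to zero. Conditioning on $S$ being dark gives

$$N(H^S)\le(1-p)^{-|S|}N(H).\tag{6}$$

The factor is at most $4$ if $p\le1/2$ and $|S|\le1/p$. Subscripts on matrices denote rows or submatrices.

On vectors we use the following norm and its dual:

$$\nu(h)=\min_{h=u+v}\big(\sqrt p\,\|u\|_{\ell_2}+p\|v\|_{\ell_1}\big),\qquad\nu^*(y)=\max\big\{\|y\|_{\ell_2}/\sqrt p,\ \|y\|_{\ell_\infty}/p\big\}.$$

Setting coordinates to zero does not increase $\nu$. The next lemma is a first-moment estimate of the kind known for U-statistics [16]. We give a direct proof.

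**Lemma 8.** *Let $O$ be the off-diagonal part of a Hermitian matrix $H$. Then $p|\operatorname{Tr}H|\le N(H)$ and $p^2\|O\|_2\le18N(H)$.*

*If $p\le1/2$ and $N(H)\le1$, then also $|H_{jj}|\le1/p$ and $\nu(\operatorname{diag}H)\lesssim1$. Moreover $O=F+R+R^\dagger+E$, with $F,E$ Hermitian and*

$$p\|F\|_2+\sum_iw_i\le C_0,\qquad w_i:=p^{3/2}\|R_i\|_{\ell_2}+p^2\|E_i\|_{\ell_1},\tag{7}$$

*where $C_0$ is an absolute constant.*

*Proof.* The trace bound follows from $\mathbb E\mathcal A_1(H)=p\operatorname{Tr}H$. Averaging over the phases gives $N(H-O)\le N(H)$, so $N(O)\le2N(H)$.

Let $I$ be the random set of lit modes. Given $I$, the second moment of $\mathcal A_1(O)$ is $\|O_{II}\|_2^2$. Each phase can be written as $(1+\mathrm i)(\sigma+\mathrm i\sigma')/2$ with independent signs. Jensen's inequality and (P5) thus give

$$p^2\|O\|_2\le\mathbb E\|O_{II}\|_2\le18N(H).$$

Now let $p\le1/2$ and $N(H)\le1$. By duality on the Hermitian matrices with zero diagonal, (7) follows if $\operatorname{Tr}(YO)\lesssim1$ for every such $Y$ with

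$$\|Y\|_2\le p,\qquad\|Y_i\|_{\ell_2}\le p^{3/2},\qquad|Y_{ij}|\le p^2.$$

Conditionally on $i,j\in I$, the mean of $\|Y_{II}\|_2^2$ is at most $2p^4+4p\cdot p^3+p^2\cdot p^2=7p^4$. The event $\Omega=\{\|Y_{II}\|_2\le4p^2\}$ therefore has conditional probability at least $1/2$. Hence

$$\frac{p^2}2\sum_{i\ne j}|Y_{ij}O_{ij}|\le\mathbb E\Big[1_\Omega\sum_{i,j\in I}|Y_{ij}O_{ij}|\Big]\le4p^2\,\mathbb E\|O_{II}\|_2,$$

which proves (7).

Let $d=\operatorname{diag}H$, so that $\mathbb E|\sum_j\delta_jd_j|\le1$. Conditioning on all indicators but one gives $p|d_j|\le1$. The difference of two independent copies of $\delta_j$ is symmetric, and is nonzero with probability $2p(1-p)\ge p$. Khintchine's inequality then gives $\mathbb E\|d_I\|_{\ell_2}\lesssim1$.

If $\nu^*(y)\le1$, then $\mathbb E[\|y_I\|_{\ell_2}^2\mid j\in I]\le2p^2$. The argument above, with the event $\{\|y_I\|_{\ell_2}\le2p\}$, gives $\sum_j|y_jd_j|\le4\,\mathbb E\|d_I\|_{\ell_2}$. Thus $\nu(d)\lesssim1$. ∎

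For $p\le1/2$, Lemma 8 and (4) imply

$$p\,\nu(O_i)\lesssim N(H),\qquad p^2\|H\|_1\lesssim N(H)\qquad(H\in\mathcal K).\tag{8}$$

Let $\mathcal B(\theta,\rho)$ be the set of Hermitian $X$ such that $p|\operatorname{Tr}X|\le1$, $\nu(\operatorname{diag}X)\le1$, and $X$ agrees off the diagonal with some sum $X_1+X_2$ satisfying

$$\|X_1\|_1\le\theta p^{-3/2},\qquad\|X_2\|_{\ell_1}\le\rho p^{-2}.$$

Deleting a few modes from a matrix in $\mathcal K$ makes the first parameter small.

**Lemma 9.** *Let $p\le1/2$, $H\in\mathcal K$ and $N(H)=1$. There are sets $S_k$, increasing in $k\in[1,1/p]$, with $|S_k|<k$ and*

$$H^{S_k}\in C\,\mathcal B(k^{-1/2},1).$$

*The set $V=S_{1/p}$ satisfies $\|H^V\|_\infty\lesssim1/p$ and $\|O_{VV}\|_{\ell_1}\lesssim p^{-2}$. In particular, taking $k=1$ gives $H\in C\,\mathcal B(1,1)$.*

*Proof.* Set $S_k=\{i:w_i>C_0/k\}$, $U=V\setminus S_k$ and $T=V^c$. By (7), $|S_k|<k$ and

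$$\|O_{VV}\|_{\ell_1}\le|V|\,\|F\|_2+2\sqrt{|V|}\sum_i\|R_i\|_{\ell_2}+\|E\|_{\ell_1}\lesssim p^{-2}.$$

The rows of $R$ outside $S_k$ have total Frobenius norm $O(k^{-1/2}p^{-3/2})$, and those in $T$ have total Frobenius norm $O(1/p)$. The absolute row and column sums of $E$ are $O(k^{-1}p^{-2})$ on $U$ and $O(1/p)$ on $T$. Both $F$ and $H-O$ have operator norm $O(1/p)$. Applying Schur's test to the blocks of $E$, we obtain

$$\|H_{UU}\|_\infty\lesssim\frac1{kp^2},\qquad\|H_{UT}\|_\infty\lesssim\frac1{k^{1/2}p^{3/2}},\qquad\|H_{TT}\|_\infty\lesssim\frac1p.$$

By (6) and Lemma 8, the traces of $H^{S_k}$ and $H^V$ are $O(1/p)$. Hence so are those of $H_{UU}$ and $H_{TT}$.

Let $\Lambda$ be diagonal, with entries $0$ on $S_k$, $\sqrt{kp}$ on $U$, and $1$ on $T$. Then $\Lambda H\Lambda\in\mathcal K$ has trace and operator norm $O(1/p)$. By (4), its trace norm is $O(1/p)$. Passing to blocks,

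$$\|H_{TT}\|_1+2\|H_{UT}\|_1\lesssim k^{-1/2}p^{-3/2}.$$

Let $X_1$ consist of the blocks $H_{TT},H_{UT},H_{TU}$, and let $X_2=O_{UU}$. ∎

For $p>1/2$ we use the inputs that leave a given mode dark.

**Lemma 10.** *Let $p>1/2$, $q=1-p$ and $0<a\le b$. Put $\eta=c\sqrt{a/b}$, with $c$ a sufficiently small absolute constant. Suppose that $|N_m(H)-N(H)|\le\eta\|H\|_1$ for all Hermitian $H$. Suppose also that, for every $i$, the matrix*

$$\Sigma_i=\sum_{l\le m:\ \delta_{li}=0}|\alpha^{(l)}\rangle\langle\alpha^{(l)}|$$

*has spectrum in $[aqm,bqm]$ on $e_i^\perp$. Then $N_m(H)\ge\min\{\eta,aq/8\}\|H\|_1$ on $\mathcal K$.*

*Proof.* Let $H\in\mathcal K$ satisfy $\|H\|_1=1$ and $N_m(H)\le\eta$. Lemma 8 gives $|\operatorname{Tr}H|+\|O\|_2\lesssim\eta$. The negative eigenvalue of $H$ equals $-(1-\operatorname{Tr}H)/2$, so Weyl's inequality yields an $i$ with $H_{ii}\le-1/3$.

Let $h$ be column $i$ of $O$. Since $H\in\mathcal K$ and $H_{ii}<0$, the Schur complement

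$$W=H^{\{i\}}+|h\rangle\langle h|/|H_{ii}|$$

is positive semidefinite. Its trace is at least $\operatorname{Tr}H-H_{ii}\ge1/4$. Therefore

$$mN_m(H)\ge\operatorname{Tr}(\Sigma_iH^{\{i\}})\ge qm\big(a/4-3b\|h\|_{\ell_2}^2\big)\ge aqm/8.\qquad∎$$

### C.3 Derivation of the guarantees

We need two probabilistic statements, proved in Appendices D and E.

**Proposition 11.** *Let $p\in(0,1)$, $m\ge n/(2p)$, $2\log n\le t\le mp^2$, $\theta\ge\sqrt p$ and $\rho\ge1$. With probability at least $1-e^{-t}$,*

$$\sup_{X\in\mathcal B(\theta,\rho)}|N_m(X)-N(X)|\lesssim\theta\sqrt{\frac{n+t}{mp}}+\rho\sqrt{\frac t{mp^2}}.$$

Call a Hermitian matrix $X$ a *single-mode matrix* if $X^{\{i\}}=0$ for some $i$. Its quadratic form vanishes on a hyperplane, so both $X$ and $-X$ lie in $\mathcal K$.

**Proposition 12.** *There is an absolute $p_0\in(0,1/2)$ such that the following holds if $p\le p_0$ and $np/\log n\to\infty$. Fix $\xi\in(0,1)$, and put $m_0=\lceil3n/(2p)\rceil$ and $m_1=\lceil(2+\xi)n/p\rceil$. Then w.h.p.:*

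*(a) $N_{m_0}(H)\ge c\min_iN(H^{\{i\}})$ for all $H\in\mathcal K$;*

*(b) $N_{m_1}(H)\le CN(H)$ for all $H\in\mathcal K$;*

*(c) $N_{m_1}(X)\ge c_\xi N(X)$ for all single-mode matrices $X$.*

*Proof of Theorem 3.* Apply Proposition 11 with $\theta=\rho=1$ and $t=cmp^2$. Taking $c$ small, and then the constant in (2) large, makes the deviation smaller than any prescribed absolute constant.

If $p\le1/2$, Lemma 9 gives $N_m\ge N/2$ on $\mathcal K$. Then (8) gives (5).

If $p>1/2$, note that $\mathcal B(1,1)$ contains the unit ball of the trace norm. This verifies the first hypothesis of Lemma 10. Since $(1-p)m\ge Cn$, Chernoff's inequality, (P4) and a union bound over $i$ verify the second, with absolute $a,b$ and failure probability at most $e^{-c(1-p)m}$. Lemma 10 now gives (5). ∎

*Proof of Theorem 4.* (a) By Proposition 6(a), w.h.p. $\tau_{\rm inj}>m_0$. Suppose that $Z\ge0$ reproduces the first $\tau_{\rm inj}$ intensities of $x$. Then $H=Z-|x\rangle\langle x|$ has $N_{m_0}(H)=0$. By Proposition 12(a) and (8), $H$ is a single-mode matrix. It has at most one eigenvalue of each sign, so $H=|u\rangle\langle u|-|v\rangle\langle v|$ for some $u,v$. These two vectors have the same first $\tau_{\rm inj}$ intensities, which forces $H=0$.

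(b) Let $H\in\mathcal K$, choose $i$ attaining the minimum in Proposition 12(a), and put $X=H-H^{\{i\}}$. Since $m_0\le m_1\le3m_0$,

$$N_{m_1}(H^{\{i\}})\lesssim N(H^{\{i\}})\lesssim N_{m_1}(H).$$

It follows that $c_\xi N(X)\le N_{m_1}(X)\lesssim N_{m_1}(H)$. Hence $N(H)\le C_\xi N_{m_1}(H)$, and (8) proves (5) for $m=m_1$. A larger $m$ either satisfies (2), so that Theorem 3 applies, or is $O(m_1)$, so that $N_m\gtrsim N_{m_1}$.

(c) Combine (b) with Proposition 6(a). ∎

*Proof of Theorem 5.* Put $q=1-p$. As above, it suffices to take $m=\lceil(1+\xi)n/q\rceil$. W.h.p. every mode is dark between $(1+\xi/2)n$ and $3n$ times. By (P4), the second hypothesis of Lemma 10 holds w.h.p., with $a=a(\xi)$ and absolute $b$. Proposition 11 with $t=n$ gives $|N_m(H)-N(H)|\lesssim\sqrt q\,\|H\|_1$. This verifies the first hypothesis once $q\le q_\xi$. ∎

## Appendix D. Proof of Proposition 11

With independent signs $\sigma_l$, write

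$$G=\frac1m\sum_l\sigma_l|\alpha^{(l)}\rangle\langle\alpha^{(l)}|=G_{\rm off}+p\bar\sigma\,\mathbb I+\operatorname{diag}(g),$$

where $\bar\sigma=m^{-1}\sum_l\sigma_l$ and $g_j=m^{-1}\sum_l\sigma_l(\delta_{lj}-p)$. For $X\in\mathcal B(\theta,\rho)$,

$$|\operatorname{Tr}(GX)|\le\theta p^{-3/2}\|G_{\rm off}\|_\infty+\rho p^{-2}\max_{i\ne j}|G_{ij}|+|\bar\sigma|+\nu^*(g).\tag{9}$$

By (P1) and Markov's inequality, it suffices to bound the right side in $L^t$. A maximum over at most $n^2$ variables costs a factor $n^{2/t}\le e$.

Since $t\le mp^2$, Bernstein's inequality bounds the $L^t$ norms of $\max_{i\ne j}|G_{ij}|$, $\bar\sigma$ and $\|g\|_{\ell_\infty}$ by constant multiples of $p\sqrt{t/m}$, $\sqrt{t/m}$ and $\sqrt{pt/m}$, respectively. Given the signs, $\|g\|_{\ell_2}$ is a convex $m^{-1/2}$-Lipschitz function of the indicators, with mean at most $\sqrt{np/m}$. Thus (P2) gives

$$\|\nu^*(g)\|_{L^t}\lesssim\sqrt{n/m}+\sqrt{t/(mp)}.$$

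These terms have the required size. It remains to prove

$$\big\|\,\|G_{\rm off}\|_\infty\big\|_{L^t}\lesssim p\sqrt{(n+t)/m}.\tag{10}$$

For a uniformly random subset $J\subset[n]$ with coordinate projection $P_J$, we have $G_{\rm off}=4\,\mathbb E_JP_JGP_{J^c}$. So we may fix $J$ and bound $P_JGP_{J^c}$.

For $j\notin J$, let $A_j$ be the matrix with rows $(\alpha^{(l)}_J)^\dagger$, where $l$ ranges over the inputs that light $j$. Put $\kappa=\max_{j\notin J}\|A_j\|_\infty$. Condition on everything except the phases $\omega_{lj}$ with $j\notin J$. For unit vectors $u,v$, the quantity $m\langle u|P_JGP_{J^c}|v\rangle$ is a linear combination of the conjugates of these phases. The squared moduli of its coefficients sum to

$$\sum_{j\notin J}|v_j|^2\|A_ju_J\|_{\ell_2}^2\le\kappa^2.$$

Hoeffding's inequality and $1/4$-nets of the two spheres bound the conditional $L^t$ norm of $m\|P_JGP_{J^c}\|_\infty$ by $C\kappa\sqrt{n+t}$.

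Let $\mu=mp^2$, so that $np\le2\mu$ and $\log n\le\mu$. For an integer $s\ge1$, the probability that some row of $A_j$ has at least $s$ nonzero entries is at most

$$mp\,(np)^s/s!\le n(2e\mu/s)^s.$$

The last bound also holds for columns, since each column count is binomial with mean $\mu$. It is at most $e^{-s}$ when $s\ge C\mu$. The maximal row or column length of $A_j$ therefore has $L^t$ norm $O(\sqrt\mu)$.

Given which inputs light $j$, the entries of $A_j$ are i.i.d., centred and bounded by one. Applying (P3) and (P2) conditionally, and then Jensen's inequality, shows that $\|A_j\|_\infty$ has $L^t$ norm $O(\sqrt\mu+\sqrt t)=O(\sqrt\mu)$. Hence $\|\kappa\|_{L^t}\lesssim p\sqrt m$, which proves (10). ∎

## Appendix E. Proof of Proposition 12

We first show that an almost undetected matrix in $\mathcal K$ has a row that almost solves at least $5n/4$ random real equations. If it is not a single-mode matrix, deleting that row and repeating the argument produces a second such row. Having only one negative eigenvalue forces the two rows to be almost parallel. This leaves $5n/2$ equations in about $2n$ real unknowns, which a net argument excludes. The use of spread vectors, Berry–Esseen bounds and nets is adapted from work on smallest singular values [17].

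### E.1 A high-probability event

We will choose large absolute integers $k_0\le k$, in this order. Put

$$\theta_0=k_0^{-1/2},\qquad\theta=k^{-1/2},\qquad p_0=\frac1{10k},\qquad\rho=\Big(\frac{np}{\log n}\Big)^{1/10}\to\infty.$$

In this appendix, implied constants and unsubscripted constants $C$ depend on neither $k_0$ nor $k$. We take $n$ large in terms of both.

Let $m\in\{m_0,m_1\}$. Write $N_m^S(H)$ for the average of $|\mathcal A_l(H)|$ over the inputs $l\le m$ that leave all of $S$ dark. For $i\in S$, let $L(i,S)$ be the set of $l\le m$ for which $i$ is the only lit mode of $S$. W.h.p. the following hold for all $S$ with $|S|\le k$.

**(E1)** At least $m/2$ inputs leave $S$ dark, and $|L(i,S)|\ge5n/4$ for every $i\in S$.

**(E2)** For $\vartheta\in\{1,\theta_0,\theta\}$ and every $X=X^S\in\mathcal B(\vartheta,\rho^2)$, we have $|N_m^S(X)-N(X)|\lesssim\vartheta$.

Since $(1-p)^k\ge0.9$, (E1) follows from Chernoff's inequality. For (E2), condition on which inputs leave $S$ dark. Their coordinates outside $S$ are still independent RECR variables, and $X=X^S$ sees only these coordinates. Apply Proposition 11 to this subsample with $t=\sqrt{np\log n}$. The second error term is $O\big((np/\log n)^{1/5-1/4}\big)=o(1)$. Because $t/\log n\to\infty$, we may take a union bound over $S$.

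We work on this event from now on. Lemma 9 and (E2) give

$$N_m(H)\lesssim N(H)\qquad(H\in\mathcal K),\tag{11}$$

which proves Proposition 12(b).

### E.2 Spread rows

For $d\in\mathbb R$ and $h\in\mathbb C^n$ with $h_i=0$, let $X_i(d,h)$ be the Hermitian matrix supported on row and column $i$ whose $i$-th row is $(de_i+h)/p$. If input $l$ lights $i$, then

$$p\,\mathcal A_l(X_i(d,h))=\beta_l^i(d,h):=d+2\operatorname{Re}\Big(\overline{\alpha_i^{(l)}}\sum_jh_j\alpha_j^{(l)}\Big).$$

Put $\|(d,h)\|=|d|+\nu(h)$. The definition of $\nu$ gives $N(X_i(d,h))\le2\|(d,h)\|$. Conversely, $\|(d,h)\|\lesssim N(X_i(d,h))$ by Lemma 8 and (8). From (11) we obtain

$$\sum_{l\le m:\ \delta_{li}=1}|\beta_l^i(d,h)|\lesssim n\,\|(d,h)\|.\tag{12}$$

Let $h^\flat$ retain the coordinates of $h$ with modulus at most $1/\rho$. Call $h$ *spread* if $\sqrt p\,\|h^\flat\|_{\ell_2}\ge\theta_0^3$. If $h=u+v$ and $|h_j|>1/\rho$, then $|h_j|\le4\rho|u_j|^2+2|v_j|$. Consequently

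$$\nu(h)\lesssim1\quad\Longrightarrow\quad p\|h-h^\flat\|_{\ell_1}\lesssim\rho.\tag{13}$$

Fix $d$ and a spread vector $h$ that vanishes on $S$, and condition on $l\in L(i,S)$. Given $\alpha_i^{(l)}$, the contribution of $h^\flat$ to $\beta_l^i(d,h)$ is a sum of independent centred terms. They are bounded by $2/\rho$ and have total variance at least $2\theta_0^6$. The Berry–Esseen theorem gives

$$\Pr\big[|\beta_l^i(d,h)|\le u\big]\lesssim\theta_0^{-3}(u+1/\rho)\qquad(u\ge0).$$

Integrating, $\mathbb Ee^{-|\beta_l^i|/s}\le C_1s$ for $s\ge1/\rho$, where $C_1$ depends only on $k_0$. If $C_1s\le1$, any collection of at least $r$ independent variables of this kind therefore satisfies

$$\Pr\Big[\sum|\beta|\le Csn\Big]\le e^{Cn}(C_1s)^r.\tag{14}$$

**Lemma 13.** *The following holds if $k_0$ is a sufficiently large absolute constant. Let $|J|\le1$ and $H=H^J\in\mathcal K$, with $N(H)=1$ and $N_m^J(H)\le\theta$. Then there are sets $J\subset S\subset W$, with $|S|\le k$ and $|W|\le2/p$, and an index $i\in S\setminus J$ with the following properties. Put $d=pH_{ii}$ and $h_j=pH_{ij}1_{j\notin S}$. Then $h$ is spread, and*

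$$\|(d,h)\|\lesssim1,\qquad\sum_{l\in L(i,S)}|\beta_l^i(d,h)|\lesssim\theta n,\qquad\|H^W\|_\infty\lesssim\theta/p.$$

*Proof.* Take $S_{k_0}\subset S_k\subset V$ from Lemma 9, and let $S=S_k\cup J$.

Suppose that none of the vectors $pH_{i,V^c}$ with $i\in S_{k_0}$ is spread. We split the off-diagonal entries of $H-H^{S_{k_0}}$ into three groups.

- Those in $V\times V$ have total $\ell_1$ norm $O(p^{-2})$.
- Those corresponding to the $\flat$-parts of these vectors, together with their adjoints, form a matrix of trace norm at most $2k_0\theta_0^3p^{-3/2}=2\theta_0p^{-3/2}$.
- By (8) and (13), the rest have total $\ell_1$ norm $O(k_0\rho p^{-2})$.

Since $H^{S_{k_0}}\in C\mathcal B(\theta_0,1)$ and $\rho\ge k_0$, we get $H\in C\mathcal B(\theta_0,\rho^2)$. Then (E2) gives $1\le\theta+C\theta_0$, which is false for large $k_0$.

So $pH_{i,V^c}$ is spread for some $i\in S_{k_0}$. This row is nonzero, so $i\notin J$. The vector $h$ agrees with $pH_{i,V^c}$ outside $V$ and is therefore spread. Lemma 8 and (8) give $\|(d,h)\|\lesssim1$.

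Next, $H^S=H^{S_k}\in C\mathcal B(\theta,1)$. By (E1),

$$N_m^S(H^S)=N_m^S(H)\le2N_m^J(H)\le2\theta.$$

Thus (E2) gives $N(H^S)\lesssim\theta$, and (11) gives $N_m(H^S)\lesssim\theta$. Every $l\in L(i,S)$ leaves $J$ dark and satisfies

$$\beta_l^i(d,h)=p\,\mathcal A_l(H)-p\,\mathcal A_l(H^S).$$

Summing over $l$ gives the second bound.

Finally, if $H^S=0$, take $W=S$. Otherwise apply Lemma 9 to $H^S/N(H^S)$, and let $W$ be the union of $S$ and the resulting set $V$. ∎

### E.3 Proof of Proposition 12(a)

Let $m=m_0$. Suppose that some $H\in\mathcal K$ satisfies

$$N(H)=1,\qquad N_m(H)<\frac\theta4\min_jN(H^{\{j\}}).\tag{15}$$

*Step 1: two rows.* By (6), the minimum is at most $2$. Lemma 13 with $J=\emptyset$ therefore provides $i,S,d,h$. Put

$$\eta=N(H^{\{i\}})\in(0,2],\qquad H'=H^{\{i\}}/\eta.$$

By (E1), $N_m^{\{i\}}(H')\le2N_m(H)/\eta\le\theta$. Applying Lemma 13 to $H'$ with $J=\{i\}$ provides $i',S',W',d',h'$, where $i\in S'$ and $i'\ne i$. Together,

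$$\sum_{l\in L(i,S)}|\beta_l^i(d,h)|+\sum_{l\in L(i',S')}|\beta_l^{i'}(d',h')|\lesssim\theta n.\tag{16}$$

*Step 2: the rows are almost parallel.* Let $T=(S\cup W')^c$, so that $|T^c|\le3/p$. Let $B$ have the columns $\sqrt\eta\,e_i$, $e_{i'}/\sqrt\eta$, and $e_j/\sqrt\eta$ for $j\in T$. Then

$$B^\dagger HB=\begin{pmatrix}Q&Y\\Y^\dagger&H'_{TT}\end{pmatrix},\qquad Q=\begin{pmatrix}\eta H_{ii}&H_{ii'}\\H_{i'i}&H'_{i'i'}\end{pmatrix},\qquad Y=\frac1p\begin{pmatrix}h_T\\h'_T\end{pmatrix}.$$

By (8), $\|Q\|_\infty\lesssim p^{-2}$. By Lemma 13, $\|H'_{TT}\|_\infty\lesssim\theta/p$. Both bounds hold however small $\eta$ is.

A further diagonal congruence multiplies $Q$ by $\sqrt{\theta p}$, divides $H'_{TT}$ by $\sqrt{\theta p}$, and leaves $Y$ unchanged. Both diagonal blocks then have norm $O(\sqrt\theta\,p^{-3/2})$. The off-diagonal block part has two eigenvalues at most $-s_2(Y)$, where $s_2$ denotes the second singular value. The whole matrix has at most one negative eigenvalue, so Weyl's inequality forces

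$$s_2(Y)\lesssim\sqrt\theta\,p^{-3/2}.$$

Put $s=\sqrt\theta$. Since $\nu\le\sqrt p\,\|\cdot\|_{\ell_2}$, there is $\lambda\in\mathbb C$ with $|\lambda|\le1$ such that

$$\nu(h'_T-\lambda h_T)\lesssim s\qquad\text{or}\qquad\nu(h_T-\lambda h'_T)\lesssim s.\tag{17}$$

*Step 3: the union bound.* There are $e^{o(n)}$ choices of $(i,S,i',S',T)$, because $(\log n)/p=o(n)$. Fix one. Let $\mathcal P$ be the deterministic set of quadruples $(d,h,d',h')$ such that both pairs obey the norm bound of Lemma 13, both vectors are spread and vanish on $S$ and $S'$ respectively, and (17) holds.

In the first case of (17), a quadruple is determined to accuracy $O(s)$ by $(d,h)$, $\lambda$ and $(d',h'_{T^c})$. These range over bounded balls in normed spaces of total real dimension at most $2n+6/p+3$. The second case is symmetric. By the volumetric bound, $\mathcal P$ has an $O(s)$-net contained in $\mathcal P$, of cardinality at most $(C/s)^{2n+o(n)}$.

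By (12), if a point of $\mathcal P$ satisfies (16), then the left side of (16) is at most $Csn$ at some net point.

The sets $L(i,S)$ and $L(i',S')$ are disjoint, since $i$ is lit in the first and dark in the second. Condition on both sets. The inputs remain independent. Those in $L(i,S)$ retain their original law outside $S$, and those in $L(i',S')$ retain it outside $S'$. When the two sets have the sizes in (E1), (14) applies to each net point with $r=5n/2$.

The probability that (E1), (E2) and (15) all hold is therefore at most

$$e^{o(n)}\,(C/s)^{2n+o(n)}\,e^{Cn}\,(C_1s)^{5n/2}.$$

This tends to zero once $s=k^{-1/4}$ is small enough in terms of $k_0$. This choice fixes $k$ and $p_0$ as absolute constants, and proves (a) with $c=\theta/4$. ∎

### E.4 Proof of Proposition 12(c)

Let $m=m_1$ and $X=X_i(d,h)$ with $N(X)=1$. Then $\|(d,h)\|\lesssim1$.

If $h$ is not spread, (13) gives $X\in C\mathcal B(\theta_0,\rho^2)$. By (E2), $N_m(X)\ge1/2$, provided the absolute constant $k_0$ was chosen large enough.

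For spread $h$, note that w.h.p. every mode is lit at least $(2+\xi/2)n$ times. For each $i$, the admissible pairs $(d,h)$ lie in a bounded ball of real dimension $2n-1$. They have an $s$-net of at most $(C/s)^{2n}$ admissible pairs. By (12) and (14), the probability that $\sum_{l\in L(i,\{i\})}|\beta_l^i(d,h)|\le sn$ for some $i$ and some admissible pair is at most

$$o(1)+n\,(C/s)^{2n}e^{Cn}(C_1s)^{(2+\xi/2)n}.$$

This tends to zero for a sufficiently small $s=s(\xi)$. On the complementary event, $N_m(X)\ge sn/(mp)\ge s/4$. The condition $s\ge1/\rho$ holds for large $n$, so no further restriction on $p$ is needed. ∎

## Appendix F. Proof of Proposition 6

**(a)** The first bound is a dimension count in the spirit of [18]. If $m\le(2-\xi)n/p$, then w.h.p. fewer than $2n-2$ inputs light mode $1$. For $h\perp e_1$, equality of the intensities of $e_1+h$ and $e_1-h$ imposes one real-linear condition for each such input, and none for the others. There is therefore a unit solution $h$. The vectors $(e_1\pm h)/\sqrt2$ are orthonormal and have equal intensities.

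Now let $p\le1/2$ and $m\le(\log n)/(4p^2)$. A given pair of modes is never lit together with probability $(1-p^2)^m\ge n^{-1/2}$. These events are independent for $\lfloor n/2\rfloor$ disjoint pairs, so w.h.p. one of them occurs. For that pair, take $(e_i\pm e_j)/\sqrt2$.

**(b)** We use the least-squares construction from ellipsoid fitting [19]. Note that $m\le n^{6/5}$. The notation $\tilde O$ hides powers of $\log n$ and constants depending on $\xi$.

Condition on which inputs leave mode $1$ dark, and on the values of those inputs. Let $P$ project onto the orthogonal complement of those inputs and $e_1$. W.h.p. its rank $r$ is at least $\xi n/3$. For the remaining $m'$ inputs, put $b_l=P\alpha^{(l)}/\sqrt p$. These vectors are i.i.d., with $\mathbb E|b_l\rangle\langle b_l|=P$. Define

$$\Gamma_{ll'}=|\langle b_l,b_{l'}\rangle|^2,\qquad\Gamma=r^2\mathbb I+r\,\mathbf 1\mathbf 1^{\mathsf T}+\Delta.$$

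Apply (P2) to $\|b_l\|_{\ell_2}$, and Hoeffding's and Bernstein's inequalities conditionally on $b_l$. W.h.p., for all $l\ne l'$,

$$\|b_l\|_{\ell_2}^2=r+\tilde O(\sqrt n),\qquad\Gamma_{ll'}=\tilde O(n),\qquad\sum_{j\ne l}\big(\Gamma_{lj}-\|b_l\|_{\ell_2}^2\big)=\tilde O(n\sqrt m).$$

Each row of $\Delta$ thus has Euclidean length $\tilde O(n^{8/5})$ and sum $\tilde O(n^{17/10})$.

To bound $\|\Delta\|_\infty$, put $F_l=|b_l\rangle\langle b_l|-P$. Let $\Xi$ have zero diagonal and off-diagonal entries $\Xi_{ll'}=\operatorname{Tr}(F_lF_{l'})$. For $l\ne l'$,

$$\Delta_{ll'}=\Xi_{ll'}+(\|b_l\|_{\ell_2}^2-r)+(\|b_{l'}\|_{\ell_2}^2-r).$$

Hence $\|\Delta-\Xi\|_\infty=\tilde O(n^{17/10})$.

For Hermitian $X$, the variance of $\langle\alpha|X|\alpha\rangle$ equals

$$p^2\sum_{i\ne j}|X_{ij}|^2+p(1-p)\sum_iX_{ii}^2\le p^2\|X\|_2^2.$$

So the covariance operator $\mathcal C$ of $F_l$ has norm at most one. Expand $\mathbb E\operatorname{Tr}\Xi^4$. Each term with four distinct indices equals $\operatorname{Tr}\mathcal C^4\le n^2$. There are at most $2m^3$ other nonzero terms. By Hölder's inequality, each is at most $\mathbb E\Xi_{ll'}^4\lesssim n^4$, where we used the sub-Gaussian bound $\mathbb E|\langle b_l,b_{l'}\rangle|^8\lesssim n^4$. Therefore

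$$\mathbb E\operatorname{Tr}\Xi^4\lesssim m^4n^2+m^3n^4=o(n^8).$$

W.h.p., then, $\|\Delta\|_\infty=o(n^2)$ and $\Gamma\ge r^2\mathbb I/2$.

Set $z=-\Gamma^{-1}\Delta\mathbf 1$. The bound on the row sums gives $\|z\|_{\ell_2}=\tilde O(n^{3/10})$. The identity

$$r^2z=-\Delta\mathbf 1-\Delta z-r\,\mathbf 1\mathbf 1^{\mathsf T}z$$

then gives $\|z\|_{\ell_\infty}=\tilde O(n^{-1/10})<1$. Also $\Gamma(\mathbf 1+z)=(r^2+rm')\mathbf 1$. Consequently

$$Z=\frac1{p(r^2+rm')}\sum_l(1+z_l)\,|b_l\rangle\langle b_l|$$

is positive semidefinite and annihilates $e_1$. It gives intensity $1$ when mode $1$ is lit and $0$ when it is dark, exactly as $e_1$ does.

**(c)** If $p\le1/2$, take $x,x'=(e_1\pm e_2)/\sqrt2$. Otherwise take $x=e_1$ and $x'=e_2$. The matrix $H=|x\rangle\langle x|-|x'\rangle\langle x'|$ has $\|H\|_1=2$, and $N(H)$ equals $p^2$ or $2p(1-p)$, respectively. By Markov's inequality, $N_m(H)\le8p^2(1-p)$ with probability at least $1/2$.

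An estimator satisfying (3) must return $|x\rangle\langle x|$ on the noiseless data of $x$. The same data arise from $x'$ with noise of $\ell_1$ norm $mN_m(H)$. Applying (3) to $x'$ gives $2\le8C'$. ∎
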